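# A Short Proof of the Regret Bounds for Information-Directed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao and Lattimore (2022) proved that information-directed sampling (IDS) has Bayesian regret at most $\sqrt{8S^3A^2H^4L\log(SLH)}$ in tabular finite-horizon MDPs, for every prior that is independent across layers. We give a one-page proof of this theorem, with a bound at least four times smaller. The information ratio is controlled by one telescoping sum along the observed trajectory, and the total information by counting transitions. Applied to a rounded optimal value function, the same argument yields their bounds for `surrogate-IDS` and Thompson sampling in tabular and linear MDPs. The original proofs of those further bounds are known to contain errors.

## 1 Introduction

Information-directed sampling (IDS) chooses the decision with the smallest ratio of squared expected regret to information gained (Russo and Van Roy, 2014). Its analysis requires two estimates: one for this *information ratio*, and one for the total information that can be collected.

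For reinforcement learning, the first such estimates that do not rely on a special form of the prior are due to Hao and Lattimore (2022). Their main theorem concerns `vanilla-IDS`, which seeks information about the whole environment. With $S$ states, $A$ actions, horizon $H$ and $L$ episodes, it reads
$$
\mathfrak{BR}_L(\pi_{\mathrm{IDS}})\le \sqrt{8S^3A^2H^4L\log(SLH)}. \tag{1}
$$
To bound the ratio, they pass to the posterior mean MDP, split the regret in two, and expand each part in occupancy measures of a random policy. A separate lemma then identifies a sum of divergences in the mean MDP with a mutual information. To bound the total information, they combine a Bayes mixture argument with a theorem on covering the simplex in KL-divergence (Tang and Polyanskiy, 2021).

In this work, we derive (1) from two observations.

* The trajectory up to layer $h$ is independent of the kernels from layer $h$ onwards. We can therefore work on the trajectory that is actually observed, where the regret is a single sum of Bellman errors and the matching divergences are already terms of the chain rule.
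* The posterior depends on the data only through at most $S^2AH$ counts, each between $0$ and $L$. This bounds the total information without any covering or approximation.

The proof is given in full in Section 3.1. Beyond basic properties of mutual information, it uses only the inequalities of Cauchy–Schwarz and Pinsker.

A Bellman error depends on the environment only through the optimal value function. In Section 4 we use this to prove the sharper bounds that Hao and Lattimore state for `surrogate-IDS` and Thompson sampling (TS): $\tilde O(SAH^2\sqrt L)$ for tabular MDPs and $\tilde O(dH^2\sqrt L)$ for linear MDPs of dimension $d$. No surrogate MDP has to be constructed.

**Related work.** The reduction of regret to an information ratio, and the comparison of IDS with TS, are due to Russo and Van Roy (2014, 2016). We keep this outline, as do Hao and Lattimore (2022), whose paper is the closest to ours. Lu and Van Roy (2019) had earlier treated Dirichlet priors, and Zhang et al. (2024) carried the technique of Hao and Lattimore to Markov games. We know of no earlier proof of (1) that avoids the tools listed above.

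Our individual steps have precedents. Telescoping the Bellman errors of a sampled model appears in Osband et al. (2013), and a value-based version in Jiang et al. (2017). The decoupling step goes back to Russo and Van Roy (2016). Forms of it appear in Zhang (2021), Foster et al. (2021), Li and Luo (2024), and in Hao and Lattimore's own proof. The counting step is the method of types (Cover and Thomas, 1991).

Compressed learning targets were studied by Dong and Van Roy (2018), Lu et al. (2021) and Arumugam and Van Roy (2022). The tabular partition of Hao and Lattimore already discretizes optimal values. Liu et al. (2025) group models by their optimal value functions to bound a decision-estimation coefficient in linear $Q^\star/V^\star$ MDPs, which is close in spirit to Section 4.

Moradipari et al. (2023) found errors in Hao and Lattimore's surrogate construction and in their covering of linear MDPs. Their own bounds for TS need consistency and occupancy assumptions and carry a prior-dependent additive term. Goo and Hong (2026) proved that TS attains the minimax leading-order rate in tabular and linear mixture MDPs under arbitrary priors. Their tabular rate for TS is better than ours, but it is obtained from confidence sets and does not bound the information ratio needed for IDS.

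## 2 Preliminary

**Finite-horizon MDPs.** The state space $\mathcal S$ is countable, the action space $\mathcal A$ has $A$ elements, and we write $x=(s,a)$. The MDP is *tabular* if $S=|\mathcal S|$ is finite. The rewards $r_h(x)\in[0,1]$ are known. The environment $\mathcal E=(P_1,\dots,P_H)$ consists of unknown transition kernels. As in Hao and Lattimore (2022), these are independent under the prior, which is known and otherwise arbitrary. We assume $H\ge2$. When $H=1$, all values are known in advance and `vanilla-IDS` has no regret.

**Interaction protocol.** Every episode starts from a fixed state $s_1$. Let $\mathcal H_{\ell,h}=(x_1^\ell,\dots,x_h^\ell)$ be the first $h$ state-action pairs of episode $\ell$; these also determine the rewards. Let $\mathcal D_\ell=(\mathcal H_{1,H},\dots,\mathcal H_{\ell-1,H})$. An algorithm maps $\mathcal D_\ell$ to a policy $\pi^\ell$ in the class $\Pi$ of randomized policies that may depend on the current episode's history.

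The class $\Pi$ is closed under mixtures. Indeed, if a policy is drawn independently of $\mathcal E$, the conditional law of each action given the preceding history does not involve $\mathcal E$, and these laws define an equivalent member of $\Pi$.

**Value function.** Write $P_hv(x)=\sum_{s'}P_h(s'|x)v(s')$. The optimal value functions are given by $V_{H+1}=0$ and
$$
Q_h=r_h+P_hV_{h+1},\qquad V_h(s)=\max_aQ_h(s,a).
$$
They take values in $[0,H]$ and depend only on $P_h,\dots,P_H$. The expected return of a policy $\pi$ in $\mathcal E$ is denoted by $V^{\mathcal E}_{1,\pi}(s_1)$.

**Bayesian regret.** With $\mathbb E_\ell=\mathbb E[\,\cdot\,|\mathcal D_\ell]$, define
$$
\Delta_\ell(\pi)=\mathbb E_\ell\big[V_1(s_1)-V^{\mathcal E}_{1,\pi}(s_1)\big],\qquad 
\mathfrak{BR}_L=\sum_{\ell=1}^L\mathbb E[\Delta_\ell(\pi^\ell)].
$$
The policy $\pi^\ell_{\mathrm{TS}}$ draws an independent environment from the posterior and acts greedily for its optimal $Q$-function, with a fixed rule for ties. It is a mixture, so it belongs to $\Pi$.

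**The posterior.** For $h<H$, let $N_h(x,s')$ count the episodes in $\mathcal D_\ell$ with $x_h=x$ and $s_{h+1}=s'$. Under any algorithm, the likelihood of $\mathcal D_\ell$ is
$$
c(\mathcal D_\ell)\prod_{h<H}\ \prod_{x,s'}P_h(s'|x)^{N_h(x,s')}, \tag{2}
$$
where $c$ collects the action probabilities and does not involve $\mathcal E$. By Bayes' rule, *the layers remain independent under the posterior*, and *the posterior depends on $\mathcal D_\ell$ only through the counts*.

**Notations.** Logarithms are natural, and $\mathbb H$ and $\mathbb I$ denote entropy and mutual information. We write $\mathbb I_\ell^\pi$ for mutual information under the posterior given $\mathcal D_\ell$ when episode $\ell$ is played with $\pi$. In ratios, $0/0=0$ and $c/0=\infty$ for $c>0$. The optima defining the algorithms are taken to be attained, as in the original paper. We use Pinsker's inequality in the following form: for distributions $p,q$ and a function $v$ with values in $[0,H]$,
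$$
(\mathbb E_pv-\mathbb E_qv)^2\le \tfrac12H^2D_{\mathrm{KL}}(p\,\|\,q). \tag{3}
$$

## 3 Learning the whole environment

In this section the MDP is tabular, although Theorem 3.1 does not need this.

### 3.1 Vanilla IDS

In episode $\ell$, `vanilla-IDS` plays
$$
\pi^\ell_{\mathrm{IDS}}\in\operatorname*{argmin}_{\pi\in\Pi}\ \frac{\Delta_\ell(\pi)^2}{\mathbb I^\pi_\ell(\mathcal E;\mathcal H_{\ell,H})}.
$$
We begin with the standard reduction of Russo and Van Roy. The slack $\varepsilon$ is needed only in Section 4.

**Theorem 3.1 (Generic bound).** *Let $\chi$ be a function of $\mathcal E$, and let $\Gamma,\varepsilon\ge0$ be constants. Suppose that $\Delta_\ell(\pi^\ell)\le\varepsilon+\sqrt{\Gamma\,\mathbb I_\ell^{\pi^\ell}(\chi;\mathcal H_{\ell,H})}$ almost surely for every $\ell$. Then*
$$
\mathfrak{BR}_L\le L\varepsilon+\sqrt{\Gamma L\,\mathbb I(\chi;\mathcal D_{L+1})}.
$$

*Proof.* Sum over $\ell$, take expectations and apply Cauchy–Schwarz. By the chain rule, $\sum_\ell\mathbb E\big[\mathbb I_\ell^{\pi^\ell}(\chi;\mathcal H_{\ell,H})\big]=\mathbb I(\chi;\mathcal D_{L+1})$. ∎

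The next two lemmas bound the two factors.

**Lemma 3.2 (Information ratio).** *Almost surely,*
$$
\Delta_\ell(\pi^\ell_{\mathrm{TS}})\le\sqrt{\tfrac12SAH^3\,\mathbb I_\ell^{\pi^\ell_{\mathrm{TS}}}(\mathcal E;\mathcal H_{\ell,H})}.
$$

*Proof.* Condition on $\mathcal D_\ell$ and drop the index $\ell$. Let $\mathcal E'$ be the environment drawn by TS, and mark quantities computed from it with a prime. Put $\bar P_h=\mathbb E[P_h]$.

The history $\mathcal H_h$ is generated from $\mathcal E'$ and $P_1,\dots,P_{h-1}$. Since the layers are independent,
$$
(P_h,\dots,P_H)\ \text{ is independent of }\ (\mathcal E',\mathcal H_h). \tag{4}
$$
In particular, $s_{h+1}$ has law $\bar P_h(\cdot|x_h)$ given $\mathcal H_h$, whether or not we also condition on $\mathcal E'$. Define the Bellman error
$$
e_h=Q_h-r_h-\bar P_hV_{h+1}=(P_h-\bar P_h)V_{h+1}.
$$

*Step one: telescope.* The variables $V_1(s_1)$ and $V_1'(s_1)$ have the same mean. Also $V_h'(s_h)=Q_h'(x_h)$ and $Q_H'=r_H$. Hence
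$$
\begin{aligned}
\Delta(\pi_{\mathrm{TS}})&=\mathbb E\Big[V_1'(s_1)-\sum_{h\le H}r_h(x_h)\Big]\\
&=\sum_{h<H}\mathbb E\big[Q_h'(x_h)-r_h(x_h)-V_{h+1}'(s_{h+1})\big]
=\sum_{h<H}\mathbb E[e_h'(x_h)].
\end{aligned}\tag{5}
$$

*Step two: decouple.* The function $e_h$ has the same law as $e_h'$ and, by (4), is independent of $x_h$. Two applications of Cauchy–Schwarz give
$$
\mathbb E[e_h'(x_h)]=\sum_x\mathbb E\big[\mathbf 1\{x_h=x\}e_h'(x)\big]
\le\sum_x\sqrt{\mathbb P(x_h=x)\,\mathbb E[e_h(x)^2]}
\le\sqrt{SA\,\mathbb E[e_h(x_h)^2]}.
$$

*Step three: pass to information.* The law of $s_{h+1}$ is $P_h(\cdot|x_h)$ given $(\mathcal E,\mathcal H_h)$, and $\bar P_h(\cdot|x_h)$ given $\mathcal H_h$. By (3),
$$
\mathbb E[e_h(x_h)^2]\le\tfrac12H^2\,\mathbb E\big[D_{\mathrm{KL}}\big(P_h(\cdot|x_h)\,\|\,\bar P_h(\cdot|x_h)\big)\big]
=\tfrac12H^2\,\mathbb I(\mathcal E;s_{h+1}|\mathcal H_h).
$$
By the chain rule, $\sum_{h<H}\mathbb I(\mathcal E;s_{h+1}|\mathcal H_h)\le\mathbb I(\mathcal E;\mathcal H_H)$. Substituting in (5) and applying Cauchy–Schwarz over $h$ finishes the proof. ∎

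**Lemma 3.3 (Total information).** *Under any algorithm, $\mathbb I(\mathcal E;\mathcal D_{L+1})\le S^2AH\log(L+1)$.*

*Proof.* Let $N$ be the array of transition counts of $\mathcal D_{L+1}$. It is a function of $\mathcal D_{L+1}$, and by (2) it determines the posterior. It has at most $S^2AH$ entries, each in $\{0,\dots,L\}$. Thus
$$
\mathbb I(\mathcal E;\mathcal D_{L+1})=\mathbb I(\mathcal E;N)\le\mathbb H(N)\le S^2AH\log(L+1). \qquad ∎
$$

**Theorem 3.4 (Regret bound for tabular MDPs).** *For every prior that is independent across layers,*
$$
\mathfrak{BR}_L(\pi_{\mathrm{IDS}})\le\sqrt{\tfrac12S^3A^2H^4L\log(L+1)}.
$$

*Proof.* The ratio of IDS is at most that of TS, which is at most $\frac12SAH^3$ by Lemma 3.2. Apply Theorem 3.1 with $\chi=\mathcal E$ and $\varepsilon=0$, followed by Lemma 3.3. ∎

Since $L+1\le SLH$, this bound is at most one quarter of the right-hand side of (1).

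### 3.2 Regularized IDS

For $\lambda>0$, Hao and Lattimore's `regularized-IDS` plays a policy maximizing $\mathbb E_\ell[V^{\mathcal E}_{1,\pi}(s_1)]+\lambda\,\mathbb I_\ell^\pi(\mathcal E;\mathcal H_{\ell,H})$. The same two lemmas cover it. Put $M_1=\frac12SAH^3$ and $M_2=S^2AH\log(L+1)$.

**Theorem 3.5.** *The regret of `regularized-IDS` is at most $LM_1/(4\lambda)+\lambda M_2$. For $\lambda=\sqrt{LM_1/(4M_2)}$, this equals the bound of Theorem 3.4.*

The proof is in Appendix A.

## 4 Learning a surrogate environment

Identity (5) involves $\mathcal E'$ only through its optimal value function. It should therefore suffice to learn that function to finite precision. We carry this out for tabular and linear MDPs together, with proofs in Appendix B.

### 4.1 Rounding the value function

In a *linear MDP* (Yang and Wang, 2019; Jin et al., 2020), $P_h(\cdot|x)=\langle\phi(x),\psi_h(\cdot)\rangle$. Here $\phi(x)\in\mathbb R^d$ is known, $\|\phi(x)\|_2\le1$, and $\psi_h$ is an unknown vector of finite signed measures. A tabular MDP is the case $d=SA$ with indicator features.

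Let $W$ be the space of functions $x\mapsto\langle\phi(x),w\rangle$, with the supremum norm. Then $P_hv\in W$ for every bounded $v$. In particular, $W$ contains the constants, and $Q_h-r_h$ lies in $B=\{f\in W:0\le f\le H\}$.

Fix $\varepsilon>0$ and put $\delta=\varepsilon/(3H)$. Partition $B$ into Borel cells of diameter at most $\delta$. Let $\zeta_h$ be the cell containing $Q_h-r_h$, and let $\zeta=(\zeta_1,\dots,\zeta_H)$. In the tabular case, one can simply round each entry.

**Lemma 4.1.** *The cells can be chosen so that $\zeta$ takes at most $(1+6H^2/\varepsilon)^{dH}$ values. If $\mathcal E$ and $\mathcal E'$ have the same $\zeta$, and $\pi$ is greedy for the optimal $Q$-function of $\mathcal E$, then $V^{\mathcal E}_{1,\pi}(s_1)-V^{\mathcal E'}_{1,\pi}(s_1)\le\varepsilon$.*

The second assertion is the distortion condition of Hao and Lattimore. We need it only to identify the following algorithm with theirs.

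**Surrogate IDS.** In episode $\ell$, play
$$
\pi^\ell_{\text{s-IDS}}\in\operatorname*{argmin}_{\pi\in\Pi}\ \frac{(\Delta_\ell(\pi)-\varepsilon)^2}{\mathbb I_\ell^\pi(\zeta;\mathcal H_{\ell,H})}. \tag{6}
$$
In their definition, the target is a random environment that has the same $\zeta$ as $\mathcal E$ and is independent of $\mathcal E$ given $\zeta$. Such a target determines $\zeta$ and carries no further information about the trajectory, so it gives the same denominator. Thus (6) is their `surrogate-IDS` for the partition above. We make no claim about other partitions satisfying the distortion condition.

### 4.2 Tabular and linear MDPs

**Lemma 4.2.** *Almost surely,*
$$
\Delta_\ell(\pi^\ell_{\mathrm{TS}})\le\varepsilon+\sqrt{\tfrac12dH^3\,\mathbb I_\ell^{\pi^\ell_{\mathrm{TS}}}(\zeta;\mathcal H_{\ell,H})}.
$$

The proof repeats the three steps of Lemma 3.2, with $P_h$ and $V_{h+1}$ replaced by their conditional means given $(\zeta_h,\zeta_{h+1})$. This pair depends only on layers $h,\dots,H$, so (4) still applies.

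**Theorem 4.3 (Regret bound for `surrogate-IDS`).** *For $\varepsilon=1/L$ and every prior on linear MDPs that is independent across layers,*
$$
\mathfrak{BR}_L(\pi_{\text{s-IDS}})\le\sqrt{\tfrac12d^2H^4L\log(1+6H^2L)}+1.
$$

This implies both bounds stated by Hao and Lattimore.

* *Tabular MDPs.* Take $d=SA$ and let $X=\sqrt{S^2A^2H^4L\log(4HL)}$, so that $X\ge4$. Since $1+6H^2L\le(4HL)^2$, the regret is at most $X+1\le\sqrt2X$, which is their bound.
* *Linear MDPs.* They assume $\|\sum_{s'}\psi_h(s')\|_2\le C_\psi$. This forces $C_\psi\ge1$, because $\langle\phi(x),\sum_{s'}\psi_h(s')\rangle=1$. Since $\log(1+6y)\le6\log(1+y)$, the regret is at most their bound $\sqrt{4H^4d^2L\log(H^2C_\psi L+1)}+1$.

### 4.3 Regret bounds for TS

**Theorem 4.4.** *Under the assumptions of Theorem 4.3, TS satisfies the same bound.*

For TS, the partition is used only in the analysis.

## 5 Conclusion

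The regret bound for `vanilla-IDS` follows from the form of the likelihood (2). Its factorization over layers gives the information ratio, and its dependence on counts gives the total information. Rounding the optimal value function extends the argument to `surrogate-IDS` and to linear MDPs. The proof relies on independence across layers, and it does not settle whether some version of IDS attains the minimax rate $\sqrt{SAH^3L}$.

## A Proofs for learning the whole environment

### A.1 Proof of Theorem 3.5

Write $I_\ell(\pi)=\mathbb I_\ell^\pi(\mathcal E;\mathcal H_{\ell,H})$. The chosen policy $\pi^\ell$ minimizes $\Delta_\ell-\lambda I_\ell$. Comparing it with TS and using Lemma 3.2 gives
$$
\Delta_\ell(\pi^\ell)-\lambda I_\ell(\pi^\ell)\le\max_{u\ge0}\big(\sqrt{M_1u}-\lambda u\big)=\frac{M_1}{4\lambda}.
$$
Sum over $\ell$ and take expectations. By the chain rule and Lemma 3.3, $\sum_\ell\mathbb E[I_\ell(\pi^\ell)]\le M_2$. ∎

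## B Proofs for learning a surrogate environment

### B.1 Proof of Lemma 4.1

The set $B$ is a ball of radius $H/2$ in a normed space of dimension at most $d$. Take a maximal subset of $B$ whose points are more than $\delta/2$ apart. The balls of radius $\delta/4$ around these points are disjoint and lie in a ball of radius $H/2+\delta/4$. Comparing volumes shows that there are at most $(1+2H/\delta)^d=(1+6H^2/\varepsilon)^d$ points. Assign each element of $B$ to its nearest point, breaking ties in a fixed order. The resulting cells have diameter at most $\delta$.

Suppose $\mathcal E$ and $\mathcal E'$ have the same $\zeta$. Then $\|Q_h-Q_h'\|_\infty\le\delta$, and so $\|V_h-V_h'\|_\infty\le\delta$. An action that is greedy for $Q_h$ is therefore within $2\delta$ of maximizing $Q_h'$. Telescoping along a trajectory of $\pi$ in $\mathcal E'$ gives
$$
V_1'(s_1)-V_{1,\pi}^{\mathcal E'}(s_1)=\sum_{h\le H}\mathbb E\big[V_h'(s_h)-Q_h'(x_h)\big]\le2H\delta.
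$$
Finally, $V^{\mathcal E}_{1,\pi}(s_1)=V_1(s_1)\le V_1'(s_1)+\delta$ and $(2H+1)\delta\le\varepsilon$. ∎

### B.2 Proof of Lemma 4.2

We keep the notation of the proof of Lemma 3.2. Neither (4) nor (5) used finiteness of $\mathcal S$. For $h<H$, let $Z_h=(\zeta_h,\zeta_{h+1})$, which is a function of $P_h,\dots,P_H$. Define
$$
\tilde P_h=\mathbb E[P_h|Z_h],\qquad \tilde V_{h+1}=\mathbb E[V_{h+1}|Z_h],\qquad \tilde e_h=(\tilde P_h-\bar P_h)\tilde V_{h+1}.
$$
For any $v$ with values in $[0,H]$, both $\tilde P_hv$ and $\bar P_hv$ are averages of elements of the compact convex set $B$. Hence $\tilde e_h\in W$.

*Step one.* Given $Z_h$, each of $P_hV_{h+1}=Q_h-r_h$ and $V_{h+1}$ is within $\delta$ of its conditional mean. Writing $\approx$ for distance at most $\delta$ in supremum norm,
$$
P_hV_{h+1}\approx\mathbb E[P_hV_{h+1}|Z_h]\approx\mathbb E[P_h\tilde V_{h+1}|Z_h]=\tilde P_h\tilde V_{h+1},
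\qquad \bar P_hV_{h+1}\approx\bar P_h\tilde V_{h+1}.
$$
Thus $\|e_h-\tilde e_h\|_\infty\le3\delta$ almost surely, and the same holds for the primed copies. By (5),
$$
\Delta(\pi_{\mathrm{TS}})\le\varepsilon+\sum_{h<H}\mathbb E[\tilde e_h'(x_h)].
$$

*Step two.* Let $\mu$ be the law of $x_h$, and let $f_1,\dots,f_m$ be an orthonormal basis for the image of $W$ in $L^2(\mu)$, so that $m\le d$. Every $f\in W$ satisfies $f(x)^2\le\|f\|_{L^2(\mu)}^2\sum_if_i(x)^2$ whenever $\mu(x)>0$. By Cauchy–Schwarz,
$$
\mathbb E[\tilde e_h'(x_h)]\le\sqrt{\mathbb E\|\tilde e_h'\|_{L^2(\mu)}^2\ \mathbb E\sum_if_i(x_h)^2}\le\sqrt{d\,\mathbb E[\tilde e_h(x_h)^2]}.
$$
The last inequality uses that $\tilde e_h$ has the law of $\tilde e_h'$ and, by (4), is independent of $x_h$.

*Step three.* By (4), the pair $(P_h,Z_h)$ is independent of $\mathcal H_h$. So $s_{h+1}$ has law $\tilde P_h(\cdot|x_h)$ given $(Z_h,\mathcal H_h)$, and law $\bar P_h(\cdot|x_h)$ given $\mathcal H_h$. By (3), and because $Z_h$ is a function of $\zeta$,
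$$
\mathbb E[\tilde e_h(x_h)^2]\le\tfrac12H^2\,\mathbb I(Z_h;s_{h+1}|\mathcal H_h)\le\tfrac12H^2\,\mathbb I(\zeta;s_{h+1}|\mathcal H_h).
$$
The last mutual informations sum to at most $\mathbb I(\zeta;\mathcal H_H)$ by the chain rule. Cauchy–Schwarz over $h$ completes the proof. ∎

### B.3 Proof of Theorems 4.3 and 4.4

We check the hypothesis of Theorem 3.1 with $\chi=\zeta$ and $\Gamma=\frac12dH^3$. For TS, it is Lemma 4.2.

For `surrogate-IDS`, it is immediate when $\Delta_\ell(\pi^\ell_{\text{s-IDS}})\le\varepsilon$, so suppose otherwise. If $\Delta_\ell(\pi^\ell_{\mathrm{TS}})\ge\varepsilon$, then by Lemma 4.2 the ratio of TS in (6) is at most $\Gamma$. If $\Delta_\ell(\pi^\ell_{\mathrm{TS}})<\varepsilon$, some mixture of the two policies has regret exactly $\varepsilon$, and hence ratio zero. In either case the minimum in (6) is at most $\Gamma$, which gives the hypothesis.

By Lemma 4.1,
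$$
\mathbb I(\zeta;\mathcal D_{L+1})\le\mathbb H(\zeta)\le dH\log(1+6H^2/\varepsilon).
$$
Theorem 3.1 with $\varepsilon=1/L$ now gives both results. ∎
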